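# Ergodicity of the Adaptive Independent Metropolis-Hastings Sampler from a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brofos, Gabrié, Brubaker and Lederman gave conditions under which an independent Metropolis-Hastings sampler remains ergodic while its normalizing flow proposal is being trained. Their argument passes through continuity of transition kernels, containment, and the coupling theorem of Roberts and Rosenthal. We prove their ergodicity theorem from a single one-step inequality, obtained by clipping a test function to an interval. The proof is self-contained and uses no coupling, iterated kernels or mixing times. It also repairs the theorem: the continuity statement on which the original argument relies is false, but the conclusion holds under the original hypotheses.

## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) approximates a target distribution by running a chain that leaves the target invariant. An adaptive method tunes the chain using its own output. The transition rule is then correlated with the current state, so convergence no longer follows from the theory of Markov chains.

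In the independent Metropolis-Hastings sampler, the object being tuned is the proposal density. Normalizing flows are natural proposals because they are flexible and can be both sampled and evaluated. Brofos et al. (2021), hereafter BGBL, studied this combination. Their main result concerns proposals for which the largest ratio of target to proposal density stays bounded in probability. It says that the sampler converges in total variation if the adaptation diminishes, or if the parameters of a continuous family of proposals converge in probability.

BGBL assemble this result from their Lemma 4.2, Theorem 4.3 and Proposition 4.4, together with a theorem quoted from Roberts and Rosenthal (2007). A separate argument gives their Theorem 4.1, a rate for deterministic adaptations. All statement numbers, and the correction below, refer to their preprint of October 2021.

Our question is: *can these results be read off from a single transition of the chain?* We show that they can.

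Section 2 fixes notation and records three elementary properties of the kernel. Section 3 compares our argument with earlier ones. Section 4 states the deterministic rate, the one-step inequality and the main theorem (Theorem 4.4). Section 5 gives a counterexample to BGBL's continuity theorem. The appendices contain complete proofs.

## 2 PRELIMINARIES

Let $(\mathcal X,\mathfrak B(\mathcal X),\mu)$ be a $\sigma$-finite measure space, and let the target $\Pi$ have density $\pi$. The proposals are probability densities $q_\theta$, indexed by a measurable space $\mathcal Y$, with $(\theta,x)\mapsto q_\theta(x)$ measurable. When we speak of convergence of parameters, $\mathcal Y$ is a separable metric space, such as $\mathbb R^p$, with metric $\rho$ and its Borel sets. Sets whose probabilities appear in hypotheses are understood to be events. We write $\mathcal L(X)$ for the law of $X$.

### 2.1 Transition Kernels

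The total variation distance between probability measures is $\|\nu-\nu'\|_{\rm TV}=2\sup_E\{\nu(E)-\nu'(E)\}$. If a measurable function $g$ takes values in $[0,\ell]$, then writing $g=\int_0^\ell\mathbf 1\{g>u\}\,du$ gives

$$\int g\,d\nu-\int g\,d\nu'\le \frac{\ell}{2}\,\|\nu-\nu'\|_{\rm TV}.\tag{1}$$

**Definition 2.1.** The uniform distance between transition kernels is $d(K,K')=\sup_x\|K(x,\cdot)-K'(x,\cdot)\|_{\rm TV}$.

### 2.2 Independent Metropolis-Hastings

**Definition 2.2.** From state $x$, the sampler proposes $y\sim q_\theta$ and accepts with probability $\min\{1,\pi(y)q_\theta(x)/(\pi(x)q_\theta(y))\}$. As usual, it accepts if the denominator vanishes. Accepted moves thus have density

$$a_\theta(x,y)=\min\Big\{q_\theta(y),\ \pi(y)\frac{q_\theta(x)}{\pi(x)}\Big\},$$

read as $q_\theta(y)$ when $\pi(x)=0$. The transition kernel is

$$K_\theta(x,E)=\mathbf 1_E(x)+\int\big(\mathbf 1_E(y)-\mathbf 1_E(x)\big)\,a_\theta(x,y)\,\mu(dy).\tag{2}$$

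For $M\ge1$ and $s,t\in\mathcal Y$, put

$$\mathcal Y_M=\{\theta:\pi(x)\le Mq_\theta(x)\text{ for all }x\},$$

$$D_x(s,t)=\min\Big\{1,\ \|q_s-q_t\|_{L^1(\mu)}+\frac{|q_s(x)-q_t(x)|}{\pi(x)}\Big\},$$

where the fraction is omitted if $\pi(x)=0$. Each $D_x$ is a pseudometric on $\mathcal Y$.

**Proposition 2.3.** *For every $x$, every measurable $E$, and all $\theta,s,t\in\mathcal Y$:*

*(i) $\int K_\theta(z,E)\,\Pi(dz)=\Pi(E)$;*

*(ii) if $\theta\in\mathcal Y_M$, then $0\le K_\theta(x,E)-\Pi(E)/M\le 1-1/M$;*

*(iii) $|K_s(x,E)-K_t(x,E)|\le D_x(s,t)$.*

These are verified in Appendix A. The convergence proofs use nothing else about the kernel.

### 2.3 Adaptive Transition Kernels

**Definition 2.4.** An adaptive sampler is a process $(X_n,\Theta_n)_{n\ge0}$, adapted to a filtration $(\mathcal F_n)$, such that

$$\Pr[X_{n+1}\in E\mid\mathcal F_n]=K_{\Theta_n}(X_n,E).\tag{3}$$

The initial law is arbitrary. The parameter $\Theta_n$ may depend on the whole history, including the current state and rejected proposals.

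## 3 RELATED WORK

Flow proposals were developed by Albergo et al. (2019) and Gabrié et al. (2022), among others. Parts (i) and (ii) of Proposition 2.3 are classical (Tierney, 1994; Mengersen and Tweedie, 1996). The deterministic rate is contained in Theorem 2 of Holden et al. (2009). In that case our argument reduces to the contraction argument of Doeblin and of Dobrushin (1956), and we claim no novelty for it.

For adaptations that depend on the chain, the standard method freezes the parameter at a past time. One shows that many steps of the frozen kernel approach the target, and separately that the adaptive chain stays close to the frozen one. Roberts and Rosenthal (2007) make this comparison by coupling. Andrieu and Thoms (2008) and Fort et al. (2011) give analytic versions. These results need the kernels to be close uniformly in the state, which convergence of the parameters does not ensure. A related warning, that diminishing changes in proposals need not give diminishing changes in kernels, follows Lemma 4.21 of Łatuszyński et al. (2013).

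The closest recent work is Chotard (2026), who adapts the coupling to kernels that are close only on compact sets. That theorem assumes tightness of the states and continuity of transition densities in the state, neither of which is assumed here. The Poisson equation approach of Laitinen and Vihola (2026) and Hofstadler and Rudolf (2026) addresses time averages, under mixing bounds that are uniform in the parameter.

We borrow the use of a past parameter as a reference from the standard method. Recursions with a contraction term and a perturbation term are also familiar (Haario et al., 2001; Mitrophanov, 2005). The step that we believe is new is the clipping in Lemma 4.2. It replaces the two multi-step estimates by a single one-step estimate. It also allows the perturbation to be averaged under $\Pi$, so no compactness or stability argument is needed.

## 4 ANALYTICAL APPARATUS

We treat deterministic adaptations first, and then adaptations that may depend on the chain.

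### 4.1 Deterministic Adaptations

**Theorem 4.1** (BGBL, Theorem 4.1). *Let $\Theta_n=\theta_n$ be deterministic. Then $\Pi$ is stationary for $K_{\theta_0}\cdots K_{\theta_{n-1}}$. If $\theta_i\in\mathcal Y_{M_i}$ for each $i$, then for every initial law*

$$\|\mathcal L(X_n)-\Pi\|_{\rm TV}\le2\prod_{i=0}^{n-1}\Big(1-\frac1{M_i}\Big).$$

The proof is in Appendix B. It applies (1) to the function in Proposition 2.3(ii). The general case uses the same function, lowered slightly and clipped back into its original range.

### 4.2 Non-Independent Adaptations

Let $Z\sim\Pi$ be independent of the whole process. For $m\le n$, define

$$e_{m,n}=\tfrac12\big\|\mathcal L(\Theta_m,X_n)-\mathcal L(\Theta_m,Z)\big\|_{\rm TV}.$$

Taking marginals shows that $\|\mathcal L(X_n)-\Pi\|_{\rm TV}\le 2e_{m,n}$.

**Lemma 4.2** (One-step inequality). *Let $m\le n$ and $M\ge1$. Let $\Delta:\mathcal Y\times\mathcal X\to[0,1]$ be measurable, and let $B$ be an event outside which*

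$$K_{\Theta_n}(X_n,E)\ge K_{\Theta_m}(X_n,E)-\Delta(\Theta_m,X_n)\quad\text{for all measurable }E.\tag{4}$$

*Then*

$$e_{m,n+1}\le\Big(1-\frac1M\Big)e_{m,n}+\frac{\Pr[\Theta_m\notin\mathcal Y_M]+\Pr[\Theta_n\notin\mathcal Y_M]}{M}+\mathbb E\Delta(\Theta_m,Z)+\Pr[B].\tag{5}$$

The proof is in Appendix B. Two features of (5) matter. First, $\Delta$ is evaluated at the exact sample $Z$, so we need no prior information about where the chain is. Second, the probability $\delta$ of a poor proposal is divided by $M$. Iterating (5) multiplies errors by at most $M$, so the total cost is of order $\delta$. A union bound would instead give a cost of order $M\delta$, which need not be small.

The remaining ingredient is continuity at a fixed state.

**Proposition 4.3.** *Suppose that $\theta\mapsto q_\theta(x)$ is continuous for every $x$. If $t\to s$, then for every $x$,*

$$\|K_t(x,\cdot)-K_s(x,\cdot)\|_{\rm TV}\le 2D_x(s,t)\to0.$$

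*If also $q_t/\pi\to q_s/\pi$ uniformly on $\{\pi>0\}$, then $d(K_t,K_s)\to0$.*

The proof is in Appendix A. The first hypothesis is the notion of continuity used in BGBL's Appendix D. Their Theorem 4.3 asserts convergence in $d$ without the second hypothesis, which Section 5 shows to be false. We need only the pointwise statement.

**Theorem 4.4** (Main theorem). *Let $(X_n,\Theta_n)$ be an adaptive sampler. Suppose that for every $\delta>0$ there is $M\in[1,\infty)$ with*

$$\Pr[\Theta_n\in\mathcal Y_M]\ge1-\delta\quad\text{for all }n.\tag{6}$$

*Suppose also that one of the following holds:*

*(a) $d(K_{\Theta_{n+1}},K_{\Theta_n})\to0$ in probability;*

*(b) $\theta\mapsto q_\theta(x)$ is continuous for every $x$, and $\Theta_n$ converges in probability to a possibly random $\Theta\in\mathcal Y$.*

*Then $\|\mathcal L(X_n)-\Pi\|_{\rm TV}\to0$.*

The proof is in Appendix C. Condition (6) is the hypothesis of BGBL's Proposition 4.4, written without logarithms. Condition (a) is diminishing adaptation. Condition (b) combines the hypotheses of their Lemma 4.2 and Theorem 4.3, and drops their requirement of full support.

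BGBL also express the $n$-step law as $\mathbb E[(K_{\Theta_0}\cdots K_{\Theta_{n-1}})(x_0,\cdot)]$, which can differ from $\mathcal L(X_n)$. The theorem covers this expression too. It is the law at time $n$ of the adaptive sampler whose entire parameter sequence is drawn at time zero, and the hypotheses concern only that sequence.

**Example 1.** Assume (6). If the flow is updated at step $n$ with probability tending to zero, then (a) holds, whatever the update rule. If a continuously parameterized flow is trained by a stochastic gradient method whose iterates converge, then (b) holds.

**Example 2.** Let $K'$ be a fixed $\Pi$-invariant kernel, such as a Metropolis-adjusted Langevin step, and let $\alpha\in(0,1]$. The mixtures $\alpha K_\theta+(1-\alpha)K'$ satisfy Proposition 2.3, with $\alpha/M$ in place of $1/M$ in (ii). With that substitution, the same proof gives Theorem 4.4 for these mixtures.

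## 5 A COUNTEREXAMPLE WITH AFFINE FLOWS

Let $\Pi=\mathrm{Normal}(0,1)$, and let $q_\theta$ be the density of $\mathrm{Normal}(\theta,1+\theta^2)$ for $\theta\in[-1,1]$. This family is smooth and has full support. With $\theta=e^{-t}$, it is one of the gradient flow trajectories computed in BGBL's Appendix G. Completing the square gives

$$\frac{q_\theta(x)}{\pi(x)}=\frac1{\sqrt{1+\theta^2}}\exp\Big(\frac{(\theta x+1)^2}{2(1+\theta^2)}-\frac12\Big).$$

The ratio is at least $(2e)^{-1/2}>1/3$, so every parameter lies in $\mathcal Y_3$.

Take $\theta\ne0$ and $x=-1/\theta$. The probability of leaving $x$ is at most

$$\int a_\theta(x,y)\,dy\le \frac{q_\theta(x)}{\pi(x)}\le e^{-1/2}.$$

On the other hand, $K_0(x,\cdot)=\Pi$ has no atoms. Testing on the set $\{x\}$ gives

$$d(K_\theta,K_0)\ge2(1-e^{-1/2})>\tfrac34\qquad\text{for every }\theta\neq0.$$

Thus $\theta\mapsto K_\theta$ is not continuous in $d$, contrary to BGBL's Theorem 4.3. The faulty step is the exchange of a limit with the supremum over $x$ in their Lemma D.2.

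Now let $\Theta_n=0$ for even $n$ and $\Theta_n=1/n$ for odd $n$. Then (6) and (b) hold, while (a) fails. So case (b) of Theorem 4.4 cannot be proved by verifying diminishing adaptation.

## 6 CONCLUSION

One inequality yields the deterministic rate and ergodicity under either diminishing or convergent adaptation. It needs only invariance, a minorization that holds with high probability, and a pointwise comparison of kernels. The argument relies on the minorization supplied by (6), and does not reprove the Roberts–Rosenthal theorem for general kernels satisfying containment. As in BGBL, condition (6) must still be checked for each flow and training rule.

## A Proofs Concerning the Transition Kernel

*Proof of Proposition 2.3.* (i) The function $\pi(x)a_\theta(x,y)=\min\{\pi(x)q_\theta(y),\pi(y)q_\theta(x)\}$ is symmetric, while $\mathbf 1_E(y)-\mathbf 1_E(x)$ is antisymmetric. Hence the integral in (2) has $\Pi$-mean zero.

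(ii) Both entries in the minimum defining $a_\theta(x,y)$ are at least $\pi(y)/M$, so $K_\theta(x,E)\ge\Pi(E)/M$. Applying this to the complement of $E$ gives the upper bound.

(iii) Comparing the two minima entry by entry gives

$$|a_s(x,y)-a_t(x,y)|\le|q_s(y)-q_t(y)|+\pi(y)\frac{|q_s(x)-q_t(x)|}{\pi(x)},$$

with the last term absent if $\pi(x)=0$. Integrate over $y$ and use (2). The bound by $1$ is trivial. ∎

*Proof of Proposition 4.3.* As in Scheffé's lemma, $\|q_s-q_t\|_{L^1}=2\int(q_s-q_t)^+\,d\mu\to0$ by dominated convergence, with dominating function $q_s$. Hence $D_x(s,t)\to0$. Under the additional hypothesis this convergence is uniform in $x$. Now apply Proposition 2.3(iii). ∎

## B Proofs Concerning a Single Step

*Proof of Lemma 4.2.* Write $S=\Theta_m$. Fix a measurable $A\subseteq\mathcal Y\times\mathcal X$, with sections $A_s=\{x:(s,x)\in A\}$, and set

$$h_t(s,x)=K_t(x,A_s)-\Pi(A_s)/M.$$

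This is jointly measurable by (2) and Fubini's theorem. Since $Z$ is independent of $S$ and $S$ is $\mathcal F_n$-measurable, Proposition 2.3(i) and (3) give

$$\Pr[(S,Z)\in A]-\Pr[(S,X_{n+1})\in A]=\mathbb E\,h_S(S,Z)-\mathbb E\,h_{\Theta_n}(S,X_n).\tag{7}$$

Let $c(u)$ be the point of $[0,1-1/M]$ nearest to $u$. The map $c$ is nondecreasing and $1$-Lipschitz. Because $h_t$ takes values in $[-1/M,1]$, applying $c$ changes it by at most $1/M$. If $t\in\mathcal Y_M$, it does not change it at all, by Proposition 2.3(ii). Define

$$g(s,x)=c\big(h_s(s,x)-\Delta(s,x)\big).$$

Then

$$\begin{aligned}
h_S(S,Z)&\le g(S,Z)+\Delta(S,Z)+\tfrac1M\mathbf 1\{S\notin\mathcal Y_M\},\\
h_{\Theta_n}(S,X_n)&\ge g(S,X_n)-\mathbf 1_B-\tfrac1M\mathbf 1\{\Theta_n\notin\mathcal Y_M\}.
\end{aligned}$$

The first line uses the Lipschitz property of $c$. The second uses (4) and the monotonicity of $c$ outside $B$, and $0\le c\le1$ on $B$.

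Substitute both lines into (7). Since $0\le g\le1-1/M$, inequality (1) gives

$$\mathbb E\,g(S,Z)-\mathbb E\,g(S,X_n)\le(1-1/M)\,e_{m,n}.$$

Taking the supremum over $A$ yields (5). ∎

*Proof of Theorem 4.1.* Stationarity follows from Proposition 2.3(i). The rate is the case $m=n$, $M=M_n$, $\Delta=0$, $B=\emptyset$ of Lemma 4.2, in which no clipping occurs. Explicitly, $g=K_{\theta_n}(\cdot,E)-\Pi(E)/M_n$ takes values in $[0,1-1/M_n]$, so by (1),

$$\Pi(E)-\Pr[X_{n+1}\in E]=\int g\,d\Pi-\mathbb E\,g(X_n)\le\tfrac12\Big(1-\frac1{M_n}\Big)\|\mathcal L(X_n)-\Pi\|_{\rm TV}.$$

Take the supremum over $E$ and iterate, starting from $\|\mathcal L(X_0)-\Pi\|_{\rm TV}\le2$. ∎

## C Proofs Concerning Ergodicity

*Proof of Theorem 4.4.* Fix $\delta>0$, take $M$ from (6), and put $b_k=\limsup_{m\to\infty}e_{m,m+k}$. It suffices to prove

$$b_{k+1}\le(1-1/M)\,b_k+2\delta/M\qquad(k\ge0).\tag{8}$$

Indeed, since $b_0\le1$, induction then gives

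$$\limsup_{n\to\infty}\tfrac12\|\mathcal L(X_n)-\Pi\|_{\rm TV}\le b_k\le(1-1/M)^k+2\delta,$$

and we let $k\to\infty$ and then $\delta\to0$.

To prove (8), fix $k$ and $r\in(0,1)$, and apply Lemma 4.2 with $n=m+k$. We choose $\Delta$ and $B$ so that the last two terms of (5) vanish when $m\to\infty$ and then $r\to0$.

*Case (a).* Take $\Delta\equiv r$ and $B=\{\sum_{j=m}^{m+k-1}d(K_{\Theta_{j+1}},K_{\Theta_j})>r\}$. The triangle inequality gives (4), and $\Pr[B]\to0$ as $m\to\infty$.

*Case (b).* Take $B=\{\rho(\Theta_m,\Theta_{m+k})\ge r\}$ and $\Delta=\Delta_r$, where

$$\Delta_r(s,x)=\sup\{D_x(s,t):\rho(s,t)<r\}.$$

Proposition 2.3(iii) gives (4), and $\Pr[B]\to0$ as $m\to\infty$. By Proposition 4.3, each pseudometric $D_x$ is continuous. So $\Delta_r\to0$ pointwise as $r\to0$. Also $\Delta_r$ is measurable, because $t$ may be restricted to a countable dense set.

If $\rho(\Theta_m,\Theta)<r$, the triangle inequality gives $\Delta_r(\Theta_m,x)\le2\Delta_{2r}(\Theta,x)$. Hence

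$$\mathbb E\Delta_r(\Theta_m,Z)\le\Pr[\rho(\Theta_m,\Theta)\ge r]+2\,\mathbb E\Delta_{2r}(\Theta,Z).$$

The first term tends to zero as $m\to\infty$. The second does not depend on $m$, and tends to zero as $r\to0$ by bounded convergence.

This proves (8) in both cases. ∎
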